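\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\SBM}{\mathsf{SBM}}
\newcommand{\cube}{[-1,1]^n}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nsum}[1]{\lVert #1\rVert_{\mathrm{sum}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Robust recovery for stochastic block models\\ from local convergence}
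\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ding, d'Orsi, Nasser and Steurer: everywhere above the Kesten--Stigum threshold, the two communities of a sparse stochastic block model can be weakly recovered in polynomial time, even after a constant fraction of the edges has been edited adversarially.

Earlier proofs rest on trace-method estimates for walks of logarithmic length, either directly or through the spectrum of the nonbacktracking matrix. We need no such estimate and no degree truncation. Two calculations on a Poisson tree show that the Bethe Hessian has a small approximate kernel, which contains a vector correlated with the communities. A Gaussian comparison shows that held-out edges single out such a vector. The algorithm maximizes one quadratic form over the cube, and it is robust because one edit changes this form by a bounded amount.

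As a by-product, the tolerated number of edits per vertex becomes polynomial in the distance to the threshold, and the exponent of the running time becomes an absolute constant.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The stochastic block model is the standard random graph with planted communities. Fix a degree parameter $d>0$ and a bias $\e$ with $0<|\e|\le 2$. A sample $(x,G)\sim\SBM_n(d,\e)$ is generated in two steps:
\begin{itemize}
\item the labels $x_1,\dots,x_n$ are independent uniform signs;
\item given $x$, each pair $ij$ of distinct vertices is an edge of $G$ with probability $(1+\frac\e2x_ix_j)\frac dn$, independently of the other pairs.
\end{itemize}
We see $G$, know $d$ and $\e$, and want to estimate $x$.

\paragraph{Weak recovery.}
An estimator $\hat x\in\{\pm1\}^n$ achieves \emph{weak recovery} if $\frac1n\E|\ip{x,\hat x}|$ stays above a positive constant as $n\to\infty$. As predicted in \cite{DKMZ11}, this is possible exactly when $d>4/\e^2$, and then also in polynomial time \cite{MNS15,Mas14,MNS18}. The value $4/\e^2$ is the Kesten--Stigum threshold. Bordenave, Lelarge and Massouli\'e \cite{BLM18} reached it with the second eigenvector of the nonbacktracking matrix.

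\paragraph{Robustness.}
These algorithms count long walks, and such counts can be distorted by $o(n)$ edits. Semidefinite programming withstands $\Omega(n)$ edits, but its basic analysis loses a constant factor in the threshold \cite{GV16}. Banks, Mohanty and Raghavendra \cite{BMR21} removed this loss for the task of distinguishing the model from an Erd\H os--R\'enyi graph. Ding, d'Orsi, Nasser and Steurer \cite{DdNS21} removed it for recovery, by a long trace computation on a degree-truncated graph.

The simplest earlier proof that we know of is due to Mohanty, Raghavendra and Wu \cite{MRW24}, who also treat general block models. Hopkins, Hua, Mohanty, Rajaraman and Steurer \cite{HHMRS26} recently obtained near-optimal accuracy in nearly linear time. Both works use the Bethe Hessian \cite{SKZ14} and remove vertices of high degree. Both depend on the spectral theorem of \cite{BLM18}, which is itself a substantial trace computation.

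\subsection{Result}

Let $N_\rho(G)$ be the set of graphs that arise from $G$ by at most $\rho|E(G)|$ edge insertions and deletions. Following \cite{DdNS21}, an algorithm $\hat x$ with values in $\{\pm1\}^n$ achieves \emph{$\rho$-robust weak recovery} if, for large $n$,
\begin{equation}\label{eq:goal}
\E\ \min_{G^\circ\in N_\rho(G)}\ \tfrac1n\,|\ip{x,\hat x(G^\circ)}|\ \ge\ \Omega_{d,\e}(1).
\end{equation}
Our algorithm is randomized. The expectation in \eqref{eq:goal} includes its coins, so the adversary may see them too. We reprove the main theorem of \cite{DdNS21}.

\begin{theorem}\label{thm:main}
If $d>4/\e^2$, then for some $\rho=\rho(d,\e)>0$ a polynomial-time algorithm achieves $\rho$-robust weak recovery in $\SBM_n(d,\e)$.
\end{theorem}

The quantitative form is Theorem~\ref{thm:formal}. For $d\ge(1+\delta)4/\e^2$ with $0<\delta\le1$, it compares as follows with the formal statement of \cite[Theorem 5.3 and Corollary 5.4]{DdNS21}. Both hold with probability $1-o(1)$.
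\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & \cite{DdNS21} & Theorem~\ref{thm:formal}\\ \hline
edits tolerated per vertex & $(\frac1\delta\log\frac1\e)^{-O(1/\delta)}$ & $(\frac1\delta\log\frac6{|\e|})^{-O(1)}$\\
$\ip{x,v}^2/n$ for the unit vector $v$ found & $\delta^{O(1)}$ & $\delta/12$\\
running time & $n^{\mathrm{poly}(1/\delta,\log d)}$ & $O_{d,\e}(n^{O(1)})$
\end{tabular}
\end{center}
Apart from the solvability of semidefinite programs, the only results we quote are the Sudakov--Fernique and Efron--Stein inequalities. In particular, we do not assume that weak recovery is possible without corruptions. We do not address the extensions in \cite{MRW24,HHMRS26}.

\subsection{Organization}
Section~\ref{sec:techniques} explains the ideas and their origins; the proofs do not depend on it. Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:meta} reduces robust recovery to three conditions on a quadratic form, and Section~\ref{sec:sbm} verifies them for the block model. The two tree calculations are in Section~\ref{sec:local}.

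\section{Techniques}\label{sec:techniques}

We first recall where the difficulty lies in earlier approaches. Write $\lambda=\e/2$, so that the threshold is $d\lambda^2=1$.

\paragraph{Quadratic objectives far above the threshold.}
After centering and scaling, the adjacency matrix is $\frac1nxx\T+N$, where $N$ is noise. On the cube $\cube$ the signal $\ip{x,y}^2/n$ reaches $n$, while $y\T Ny$ is at most $O(n/\sqrt{d\lambda^2})$. If $d\lambda^2$ is large, every near-maximizer is therefore correlated with $x$ \cite{GV16}. The conclusion survives $\Omega(n)$ edits, because one edit changes the objective by $O(1)$. Near the threshold, however, the cube is too large a search space for this argument.

\paragraph{Reaching the threshold through spectral bounds.}
The remedy in \cite{DdNS21} is a matrix of self-avoiding walk counts. In \cite{MRW24,HHMRS26} it is a matrix built from the Bethe Hessian
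\[
H=I-tA+t^2(D-I),
\]
where $A$ is the adjacency matrix and $D$ the degree matrix. In each case one has to rule out spurious outlying eigenvalues. A single eigenvalue is invisible to the statistics of bounded neighborhoods, and this is why long walks enter.

\paragraph{A small approximate kernel.}
\emph{What can bounded neighborhoods tell us?} Take $t=1/(d\lambda)$. Then we are above the threshold exactly when $t^2d<1$. On the Poisson tree this inequality has two consequences.
\begin{enumerate}
\item The vector $(t^{\dist(i,j)})_j$ is square-summable, and $H$ maps it to $(1-t^2)e_i$. So the inverse of $H$ has columns of bounded mean square norm. In the finite graph, only a small fraction of the eigenvalues of $H$ can then be close to zero.
\item The sums $z_i=t^\ell\sum_{\dist(i,j)=\ell}x_j$ converge in $L^2$ as $\ell\to\infty$; this is the martingale of Kesten and Stigum \cite{KS66}. It follows that $Hz\approx0$, and $z$ is correlated with $x$.
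\end{enumerate}
Neither vector is new. The first is the classical Green's function of the tree. The second is the test vector of \cite{MRW24}, and its edge version describes the nonbacktracking eigenvector \cite{BLM18,HHMRS26}. Dong and McKenzie \cite{DM26} combine tree Green's functions with such label sums to construct eigenvectors of the Bethe Hessian. What differs here is that we never count outlying eigenvalues.

\paragraph{Held-out edges.}
\emph{How do we find the signal in a space whose dimension may still be linear in $n$?} We build $H$ from only part of the edges, enough to stay above the threshold. The remaining edges give an independent matrix $B\approx\frac1nxx\T+N$. On the whole cube its noise is overwhelming. But for every fixed positive definite penalty $P$,
\[
\E\max_{y\in\cube}\bigl(y\T Ny-y\T Py\bigr)\le O(1/\delta)\cdot\Tr P^{-1}.
\]
The right side is a sum over the whole spectrum, so bounded neighborhoods can control it. We take for $P$ roughly a large multiple of $H^2$ plus a small multiple of $I$. By the first consequence, $\Tr P^{-1}$ is a tiny multiple of $n$. By the second, the penalty does not cancel the signal at $z$.

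Splitting the edges is a common device in community detection \cite{CRV15,HS17}. The proof of the displayed bound follows the arguments for vector contraction \cite{Mau16} and offset Rademacher complexity \cite{LRS15} in learning theory.

\paragraph{Achieving robustness.}
The form $\sum_i(Hy)_i^2$ is too sensitive to edits at vertices of high degree. Dividing its $i$-th term by $1+t^2D_{ii}$ makes it Lipschitz in the edge set, on all graphs. The adversary can of course correlate the two parts of the graph. This does no harm, because we use independence only for the uncorrupted graph, to prove an inequality that holds for all $y$ at once. Finally, the method of Charikar and Wirth \cite{CW04} maximizes a quadratic form over the cube up to a logarithmic factor, which we can afford.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\nsum M=\sum_{i,j}|M_{ij}|$, and $J$ for the all-ones matrix. The map $\clip_a$ sends a real number to the nearest point of $[-a,a]$, and acts on vectors coordinatewise. We set $\sign(0)=1$. Asymptotic notation in $n$ may hide the model parameters, and ``with high probability'' means with probability $1-o(1)$. As usual, we ignore the finite precision of real arithmetic.

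\subsection{Comparison and concentration}

\begin{fact}[Sudakov--Fernique; see \cite{Cha05} for non-centered processes]\label{fact:sf}
Let $X$ and $X'$ be continuous Gaussian processes on a compact set $S\subseteq\R^n$, with the same mean function. If $\Var(X_y-X_{y'})\le\Var(X'_y-X'_{y'})$ for all $y,y'\in S$, then $\E\max_SX\le\E\max_SX'$.
\end{fact}

\begin{corollary}\label{cor:contraction}
Let $\psi,\phi_1,\dots,\phi_m$ be continuous functions on a compact set $S\subseteq\R^n$. Suppose that $\sum_k(\phi_k(y)-\phi_k(y'))^2\le\sum_iL_i^2(y_i-y_i')^2$ for all $y,y'\in S$. Then, for independent uniform signs $\sigma_k$ and independent $\xi_i\sim\mathcal N(0,\frac\pi2L_i^2)$,
\[
\E\max_{y\in S}\Bigl(\sum_k\sigma_k\phi_k(y)-\psi(y)\Bigr)\le\E\max_{y\in S}\bigl(\ip{\xi,y}-\psi(y)\bigr).
\]
\end{corollary}
\begin{proof}
A variable $g_k\sim\mathcal N(0,\frac\pi2)$ is a uniform sign times an independent variable of mean $1$. By Jensen's inequality, replacing each $\sigma_k$ by $g_k$ does not decrease the left side. Now apply Fact~\ref{fact:sf}.
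\end{proof}

\begin{fact}[Efron--Stein; see {\cite[Theorem 3.1]{BLM13}}]\label{fact:es}
Let $f$ be a square-integrable function of finitely many independent random variables, and let $f^{(k)}$ be its value after the $k$-th variable is resampled. Then $\Var f\le\frac12\sum_k\E(f-f^{(k)})^2$.
\end{fact}

\subsection{Local convergence}

The \emph{broadcast tree} with parameters $(d,\lambda)$ is a Galton--Watson tree with $\mathrm{Poisson}(d)$ offspring. Its root $o$ has a uniform label $x_o\in\{\pm1\}$. Every other label is the parent's label times an independent sign of mean $\lambda$.

Call a quantity $f_i$, attached to each vertex $i$ of a labeled graph, \emph{local} if for some fixed radius it is determined by the isomorphism type of the rooted labeled ball around $i$, and $|f_i|$ is at most a fixed polynomial in the number of vertices of that ball. The following fact is standard (compare \cite{MNS15}).

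\begin{fact}\label{fact:local}
If $f$ is local, then under $\SBM_n(d,2\lambda)$ the average $\frac1n\sum_if_i$ converges in probability to $\E f_o$, computed on the broadcast tree with parameters $(d,\lambda)$.
\end{fact}
\begin{proof}
The size of a ball is dominated by the first generations of a branching process with $\mathrm{Bin}(n,2d/n)$ offspring. So each of its moments is bounded uniformly in $n$.

Condition on $x$; with high probability each label occurs $n/2+O(n^{2/3})$ times. Explore the balls around vertices $1$ and $2$ breadth first. At each step, the numbers of new neighbors with equal and with opposite label are independent binomials, which converge to Poisson variables of means $d(1\pm\lambda)/2$. The probability that the balls meet or contain a cycle tends to $0$. Hence the two balls converge in law to independent broadcast trees cut at the given radius.

By the moment bound, $\E f_1\to\E f_o$, $\E f_1f_2\to(\E f_o)^2$ and $\E f_1^2=O(1)$. Exchangeability and Chebyshev's inequality finish the proof.
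\end{proof}

\section{A meta-algorithm for robust recovery}\label{sec:meta}

This section involves no random graphs. It isolates what we need from a quadratic form.

\begin{problem}\label{prob:meta}
Fix $K\ge300$. A vector $x\in\{\pm1\}^n$ and symmetric matrices $M$ and $P\succ0$ are unknown. We observe a symmetric matrix $M^\circ$, and are promised the following.
\begin{align}
\text{value:}\quad& y\T My\ge\frac n{3K^2}\quad\text{for some }y\in\cube;\tag{A1}\label{A1}\\
\text{correlation:}\quad& y\T My\le\frac{\ip{x,y}^2}n-y\T Py+\frac n{K^4}\quad\text{for all }y\in\cube;\tag{A2}\label{A2}\\
\text{perturbation:}\quad&|y\T(M^\circ-M)y|\le\frac n{K^4}\quad\text{for all }y\in\cube,\quad\text{and}\quad\nsum{M^\circ}\le\frac{e^{K/4}n}{K^3}.\tag{A3}\label{A3}
\end{align}
The task is to find a vector correlated with $x$.
\end{problem}

The algorithm and its rounding analysis are those of \cite{CW04}.

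\begin{algorithm}\label{alg:meta}
The input is $M^\circ$ and $K$.
\begin{enumerate}
\item Maximize $\ip{M^\circ,Y}$, up to an additive error $n/K^4$, subject to $Y\succeq0$ and $Y_{ii}\le1$ for all $i$.
\item For each of $n^3$ independent standard Gaussian vectors $\gamma$, form $y=\clip_1(Y^{1/2}\gamma/\sqrt K)$. Return the $y$ with the largest value of $y\T M^\circ y$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:meta}
On every instance of Problem~\ref{prob:meta}, with probability $1-e^{-\Omega_K(n^3)}$, Algorithm~\ref{alg:meta} returns a vector $y\in\cube$ with
\begin{equation}\label{eq:meta}
\frac{\ip{x,y}^2}n\ \ge\ y\T Py+\frac{49n}{K^4}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{A1} and \eqref{A3}, $\ip{M^\circ,Y}\ge n/(3K^2)-2n/K^4$. Consider one sample, and put $g=Y^{1/2}\gamma$. Each $g_i$ has variance at most $1$. With $\varphi$ the standard normal density, this gives
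\[
\E(g_i-\sqrt Ky_i)^2\le2\int_0^\infty a^2\varphi(\sqrt K+a)\,da\le e^{-K/2}.
\]
By Cauchy--Schwarz, $|Y_{ij}-K\E y_iy_j|\le2e^{-K/4}$ for all $i,j$. Using \eqref{A3} again,
\[
\E y\T M^\circ y\ge\frac1K\Bigl(\frac n{3K^2}-\frac{2n}{K^4}-\frac{2n}{K^3}\Bigr)\ge\frac n{4K^3}.
\]
Always $y\T M^\circ y\le e^{K/4}n/K^3$. So one sample has $y\T M^\circ y\ge n/(5K^3)$ with probability at least $e^{-K/4}/20$, and the best sample has this property with the stated probability. For such a $y$, \eqref{A2} and \eqref{A3} give
\[
\frac{\ip{x,y}^2}n-y\T Py\ge\frac n{5K^3}-\frac{2n}{K^4}\ge\frac{49n}{K^4}.\qedhere
\]
\end{proof}

\section{Robust recovery for the stochastic block model}\label{sec:sbm}

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
Let $0<\delta\le1$ and $d\ge(1+\delta)4/\e^2$. There is a number $K=O(\frac1\delta\log\frac6{\delta|\e|})$ for which the following holds with high probability over $(x,G)\sim\SBM_n(d,\e)$ and the coins of Algorithm~\ref{alg:sbm}. For every graph $G^\circ$ that differs from $G$ in at most $n/K^{16}$ edges, the algorithm on input $G^\circ$ returns $\hat x\in\{\pm1\}^n$ and a nonzero $y\in\R^n$ with
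\[
|\ip{x,\hat x}|\ge\frac n{K^2}\qquad\text{and}\qquad\ip{x,y}^2\ge\frac\delta{12}\,\|x\|^2\|y\|^2 .
\]
The running time is a polynomial in $n$ whose degree is an absolute constant.
\end{theorem}

The edge indicators of $G$ are pairwise independent, so $|E(G)|\le dn$ with high probability. Theorem~\ref{thm:main} follows with $\delta=\min\{1,d\e^2/4-1\}$ and $\rho=1/(dK^{16})$.

\subsection{Applying the meta-algorithm}

Set
\[
\lambda=\frac\e2,\qquad\theta=1+\frac\delta2,\qquad\kappa=\sum_{k\ge0}\theta^{-k}=1+\frac2\delta,\qquad d_1=\frac\theta{\lambda^2},\qquad d_2=\frac\delta{2\lambda^2},\qquad t=\frac1{d_1\lambda}=\frac\lambda\theta .
\]
We will use the relations
\[
d_1+d_2\le d,\qquad d_1\ge1,\qquad t^2d_1=\frac1\theta,\qquad 1-t^2\ge\frac1\kappa,\qquad\frac1{d_2|\lambda|}\le\frac1{d_2\lambda^2}\le\kappa .
\]
Let $K$ be the least integer such that
\begin{equation}\label{eq:K}
K\ge100\kappa\qquad\text{and}\qquad e^{K/(8\kappa)}\ge K^{15}/\lambda^2 .
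\end{equation}
Since $3\le\kappa\le3/\delta$, we have $K\ge300$ and $K=O(\kappa\log(\kappa/|\lambda|))=O(\frac1\delta\log\frac6{\delta|\e|})$.

Color all \emph{pairs} of vertices independently: red with probability $d_1/d$, blue with probability $d_2/d$, and gray otherwise. Given any graph on $[n]$, let $A_1$ and $A_2$ be the adjacency matrices of its red and blue edges. Let $D$ be the diagonal matrix of its red degrees $D_i$, and let $W$ be diagonal with entries $w_i=1+t^2D_i$. Define
\begin{equation}\label{eq:objective}
\begin{aligned}
H&=I-tA_1+t^2(D-I),&\qquad P&=K^{11}HW^{-1}H+\frac1{4\kappa}I,\\
B&=\frac1{d_2\lambda}\Bigl(A_2-\frac{d_2}nJ\Bigr),& M&=B-2P.
\end{aligned}
\end{equation}
Unless stated otherwise, these matrices are those of the uncorrupted graph $G$. We write $M^\circ$ for the matrix $M$ of $G^\circ$ under the same coloring. The red edges of $G$ form a graph $G_1$ with $(x,G_1)\sim\SBM_n(d_1,\e)$.

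\begin{algorithm}\label{alg:sbm}
The input is a graph $G^\circ$ and the parameters $d,\e,\delta$.
\begin{enumerate}
\item Draw the coloring and compute $M^\circ$.
\item Run Algorithm~\ref{alg:meta} on $M^\circ$ and $K$ to obtain $y$.
\item Draw independent uniform $u_1,\dots,u_n\in[-1,1]$. Return $y$ and the labels $\hat x_i=\sign(y_i-u_i)$.
\end{enumerate}
\end{algorithm}

The analysis has four ingredients. The first is proved in Section~\ref{sec:local}, and the others in the next three subsections.

\begin{lemma}[Local estimates]\label{lem:local}
There is a vector $y^*\in\cube$, determined by $(x,G_1)$, such that with high probability
\[
\text{\upshape(a)}\quad\Tr P^{-1}\le\frac n{K^8},\qquad\qquad\text{\upshape(b)}\quad\frac{\ip{x,y^*}^2}n-2(y^*)\T Py^*\ge\frac{2n}{5K^2}.
\]
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
Let $A$ be the adjacency matrix of a random graph on $[n]$ whose edges are independent and have probability at most $p$. For every fixed $P\succ0$ and $c\in\R$,
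\[
\E\max_{y\in\cube}\bigl(c\,y\T(A-\E A)y-y\T Py\bigr)\le2\pi c^2pn\Tr P^{-1}.
\]
\end{lemma}

\begin{lemma}[Sensitivity]\label{lem:sens}
For every graph, every coloring and every $y\in\cube$, inserting or deleting one edge changes $y\T My$ by at most $K^{12}$. If the graph has at most $2n/\lambda^2$ edges that are red or blue, then $\nsum M\le K^{12}n/\lambda^2$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Fix $x\in\{\pm1\}^n$ and $P\succ0$ with $\Tr P^{-1}\le n/K^8$. With probability $1-O_K(1/n)$ over $u_1,\dots,u_n$, every $y\in\cube$ with $y\T Py\le n$ satisfies
\[
\Bigl|\ip{x,y}-\sum_ix_i\sign(y_i-u_i)\Bigr|\le\frac{5n}{K^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
We verify the conditions of Problem~\ref{prob:meta}.

\emph{Perturbation.} The expected number of red or blue edges of $G$ is at most $(d_1+d_2)n/2\le n/\lambda^2$. By Chebyshev's inequality, with high probability every admissible $G^\circ$, including $G$ itself, has at most $2n/\lambda^2$ such edges. Lemma~\ref{lem:sens} and \eqref{eq:K} then give \eqref{A3} for all admissible $G^\circ$.

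\emph{Signal and noise.} Condition on an outcome of $(x,G_1)$ for which both bounds of Lemma~\ref{lem:local} hold and $|E(G_1)|\le2n/\lambda^2$. This fixes $P$ and $y^*$. We do not condition on the coloring. The blue edges remain independent. A pair in $E(G_1)$ is never a blue edge, and any other pair $ij$ is one with probability
\[
\frac{(1+\lambda x_ix_j)d_2/n}{1-(1+\lambda x_ix_j)d_1/n}=(1+\lambda x_ix_j)\frac{d_2}n+O(n^{-2})\le\frac{3d_2}n .
\]
Thus the entries of $\E B-\frac1nxx\T$ are $O(1/n)$ on the diagonal and on $E(G_1)$, and $O(1/n^2)$ elsewhere. With $N=(A_2-\E A_2)/(d_2\lambda)$ we obtain, uniformly over $y\in\cube$,
\begin{equation}\label{eq:decomp}
y\T My=\frac{\ip{x,y}^2}n+y\T Ny-2y\T Py+O(1).
\end{equation}

\emph{Value.} The variable $(y^*)\T Ny^*$ has mean $0$ and variance $O(n)$. So \eqref{eq:decomp} and Lemma~\ref{lem:local}(b) give \eqref{A1} with high probability.

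\emph{Correlation.} Let $R=\max_{y\in\cube}(y\T Ny-y\T Py)$. By Lemmas~\ref{lem:noise} and~\ref{lem:local}(a),
\[
\E R\le\frac{6\pi}{d_2\lambda^2}\cdot\frac n{K^8}\le\frac n{K^7}.
\]
Resampling one of the $\binom n2$ edge indicators of $A_2$ changes it with probability $O(1/n)$, and then changes $R$ by $O(1)$. By Fact~\ref{fact:es}, $\Var R=O(n)$. Hence $R\le n/(2K^4)$ with high probability, and \eqref{eq:decomp} gives \eqref{A2}.

\emph{Conclusion.} There are fewer than $2^{n^2}$ graphs $G^\circ$. By Theorem~\ref{thm:meta} and a union bound, with high probability \eqref{eq:meta} holds for the output $y$ on every admissible $G^\circ$. It implies
\[
|\ip{x,y}|\ge\frac{7n}{K^2}\qquad\text{and}\qquad n\ge\frac{\ip{x,y}^2}n\ge y\T Py\ge\frac{\|y\|^2}{4\kappa}\ge\frac\delta{12}\|y\|^2 .
\]
This proves the claim about $y$. The thresholds $u_i$ are independent of $(x,P)$, so Lemma~\ref{lem:round} applies to all these outputs at once and gives $|\ip{x,\hat x}|\ge2n/K^2$. The algorithm solves one $n\times n$ semidefinite program and evaluates $n^3$ samples, which gives the running time.
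\end{proof}

\subsection{The noise of the held-out edges}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By Jensen's inequality, replacing $\E A$ by an independent copy $A'$ does not decrease the left side. Condition on the set $F$ of pairs at which $A$ and $A'$ differ, and let $f_i$ be the number of such pairs containing $i$. Then
\[
c\,y\T(A-A')y=\sum_{ij\in F}\sigma_{ij}\cdot2c\,y_iy_j
\]
with independent uniform signs $\sigma_{ij}$. On the cube, $|y_iy_j-y_i'y_j'|\le|y_i-y_i'|+|y_j-y_j'|$, so
\[
\sum_{ij\in F}(2c\,y_iy_j-2c\,y_i'y_j')^2\le8c^2\sum_if_i(y_i-y_i')^2 .
\]
Take independent $\xi_i\sim\mathcal N(0,4\pi c^2f_i)$. By Corollary~\ref{cor:contraction}, the conditional expectation of the maximum is at most
\[
\E\max_{y\in\R^n}\bigl(\ip{\xi,y}-y\T Py\bigr)=\tfrac14\E\xi\T P^{-1}\xi=\pi c^2\sum_if_i\,(P^{-1})_{ii}.
\]
Finally, $\E f_i\le2pn$.
\end{proof}

\subsection{Sensitivity to edits}

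For every graph, the rows of the symmetric matrix $H$ satisfy
\begin{equation}\label{eq:row}
\sum_j|H_{ij}|=1-t^2+(t^2+|t|)D_i\le\frac{2w_i}{|t|}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
A gray edit changes nothing, and a blue edit changes $y\T By$ by at most $2\kappa$. For a red edit, write $y\T HW^{-1}Hy=\sum_ia_i^2/w_i$ with $a=Hy$. Only the terms of the two endpoints change. In each of them, $a_i$ moves by at most $2|t|$ and $w_i$ by $t^2$. By \eqref{eq:row}, the point $(a_i,w_i)$ lies before and after the edit in the convex region $\{w\ge1,\ |a|\le2w/|t|\}$. There the partial derivatives of $a^2/w$ are bounded in absolute value by $4/|t|$ and $4/t^2$. So each of the two terms moves by at most $12$, and $y\T My$ moves by at most $48K^{11}\le K^{12}$.

For the second claim, put $m=2n/\lambda^2$. Then $\nsum B\le\kappa(2m+d_2n)\le5\kappa n/\lambda^2$. By \eqref{eq:row},
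\[
\nsum{HW^{-1}H}\le\sum_i\frac{4w_i}{t^2}\le\frac{4n}{t^2}+8m\le\frac{25n}{\lambda^2}.
\]
Hence $\nsum M\le(5\kappa+50K^{11}+1)n/\lambda^2\le K^{12}n/\lambda^2$.
\end{proof}

\subsection{Rounding to labels}

For a fixed $y$ we have $\E\sign(y_i-u_i)=y_i$. Lemma~\ref{lem:round} is needed only because we let the adversary see the $u_i$.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $S=\{y\in\cube:y\T Py\le n\}$ and $h_i(a)=\clip_1(K^2x_i(a-u_i)-1)$. These random functions are independent and $K^2$-Lipschitz, and $h_i(a)\le x_i\sign(a-u_i)$. Also $h_i(a)=1$ when $x_i(a-u_i)\ge2/K^2$, so $\E h_i(a)\ge x_ia-2/K^2$ for $|a|\le1$. Hence, for all $y\in S$,
\[
\ip{x,y}-\sum_ix_i\sign(y_i-u_i)\le\frac{2n}{K^2}+U,\qquad U=\max_{y\in S}\sum_i\bigl(\E h_i(y_i)-h_i(y_i)\bigr).
\]
Symmetrization and Corollary~\ref{cor:contraction}, with $\xi\sim\mathcal N(0,\frac\pi2K^4I)$, give
\[
\E U\le2\E\max_{y\in S}\sum_i\sigma_ih_i(y_i)\le2\E\max_{y\in S}\ip{\xi,y}\le2\sqrt{n\E\xi\T P^{-1}\xi}\le\frac{\sqrt{2\pi}\,n}{K^2}.
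\]
Each $u_i$ affects $U$ by at most $2$, so $\Var U\le2n$ by Fact~\ref{fact:es}. Thus $U\le3n/K^2$ with probability $1-O_K(1/n)$. The same argument for $-x$ gives the other side.
\end{proof}

\section{Local estimates for the stochastic block model}\label{sec:local}

It remains to prove Lemma~\ref{lem:local}. Distances refer to $G_1$ or to the broadcast tree with parameters $(d_1,\lambda)$, and all expectations are taken on this tree. We define $H$ and $w_i$ on the tree by the same formulas as before. The radius $\ell\ge2$ is a sufficiently large constant, depending on $\delta$ and $\e$. It plays no role in the algorithm. Recall that depth $k$ of the tree has $d_1^k$ vertices in expectation, and that $t^2d_1=1/\theta<1$.

\subsection{Upper bound on the trace of the inverse}

\begin{proof}[Proof of Lemma~\ref{lem:local}(a)]
Fix a vertex $i$. Let $r_j=t^{\dist(i,j)}$ if $\dist(i,j)\le\ell$, and $r_j=0$ otherwise. Put $b=Hr-(1-t^2)e_i$. For every $y\in\R^n$ we have $(1-t^2)y_i=\ip{r,Hy}-\ip{b,y}$, so by Cauchy--Schwarz
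\[
(1-t^2)^2y_i^2\le f_i\cdot y\T Py,\qquad\text{where}\quad f_i=K^{-11}\sum_jw_jr_j^2+4\kappa\|b\|^2 .
\]
Taking $y=P^{-1}e_i$ gives $(P^{-1})_{ii}\le\kappa^2f_i$. The quantity $f_i$ is local, with radius $\ell+1$. By Fact~\ref{fact:local}, it suffices to show that $\kappa^2\E f_o<K^{-8}$.

On the tree, let $c_j$ be the number of children of $j$. Substituting $r$ into the definition of $H$ gives
\[
(Hr)_j=\begin{cases}
1+t^2(c_j-1)-t^2c_j=1-t^2&\text{at the root},\\
(1+t^2c_j)t^k-t(t^{k-1}+c_jt^{k+1})=0&\text{at depth }k,\ 1\le k<\ell,\\
c_jt^{\ell+2}&\text{at depth }\ell,\\
-t^{\ell+1}&\text{at depth }\ell+1,
\end{cases}
\]
and $0$ at greater depths. So $b$ is supported on depths $\ell$ and $\ell+1$, and
\[
\E\|b\|^2=\theta^{-\ell}\bigl(t^4(d_1^2+d_1)+t^2d_1\bigr)\le3\theta^{-\ell}.
\]
Moreover,
\[
\E\sum_jw_jr_j^2\le\sum_{k=0}^\ell\theta^{-k}\bigl(1+t^2(d_1+1)\bigr)\le3\kappa .
\]
Therefore $\kappa^2\E f_o\le3\kappa^3K^{-11}+12\kappa^3\theta^{-\ell}$. Since $K\ge100\kappa$, this is less than $K^{-8}$ for large $\ell$.
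\end{proof}

\subsection{Lower bound on the optimum}

On the tree, let $Z_k=t^k\sum_{\dist(o,j)=k}x_j$. Since $td_1\lambda=1$, this is a martingale, and $\E x_oZ_k=1$. Given the tree and its labels up to depth $k$, each vertex at depth $k$ contributes variance $t^{2k+2}d_1$ to $Z_{k+1}$, independently of the others. Hence
\begin{equation}\label{eq:mart}
\E(Z_{k+1}-Z_k)^2=\theta^{-(k+1)}\qquad\text{and}\qquad\E Z_k^2\le\kappa .
\end{equation}
To fit these sums into the cube we clip them, at negligible cost.

\begin{lemma}\label{lem:tail}
For all $k$, we have $\E(Z_k-\clip_KZ_k)^2\le\zeta^2$, where $\zeta=\lambda^2K^{-14}$.
\end{lemma}
\begin{proof}
Let $m_k(s)=\E e^{sx_oZ_k}$. We show by induction that
\[
m_k(s)\le1+s+4\kappa s^2\qquad\text{for }|s|\le\frac1{4\kappa}.
\]
For $k=0$ this follows from the inequality $e^a\le1+a+a^2$, valid for $|a|\le1$. The variable $x_oZ_{k+1}$ is a sum of $\mathrm{Poisson}(d_1)$ independent copies of $t\sigma x_oZ_k$, where $\sigma$ is an independent sign of mean $\lambda$. So
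\[
\log m_{k+1}(s)=d_1\bigl(\E m_k(t\sigma s)-1\bigr)\le d_1(t\lambda s+4\kappa t^2s^2)=s+\frac{4\kappa}\theta s^2=:a.
\]
Here $|a|\le2|s|\le1$. Thus $m_{k+1}(s)\le1+a+a^2\le1+s+4(\kappa/\theta+1)s^2$. As $\kappa/\theta+1=\kappa$, the induction is complete.

Adding the bounds for $s=\pm\frac1{4\kappa}$ gives $\E e^{|Z_k|/(4\kappa)}\le3$. Since $v^2\le2e^v$ for $v\ge0$,
\[
\E(Z_k-\clip_KZ_k)^2\le32\kappa^2\,\E e^{(|Z_k|-K)/(4\kappa)}\le96\kappa^2e^{-K/(4\kappa)}\le\zeta^2,
\]
where the last step is \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}(b)]
Define
\[
z_i=t^\ell\sum_{j:\,\dist(i,j)=\ell}x_j,\qquad\bar z=\clip_Kz,\qquad y^*=\bar z/K .
\]
We first compute $Hz$ at the root of the tree. A vertex at depth $\ell+1$ is at distance $\ell$ from exactly one child of $o$. A vertex at depth $\ell-1$ is at distance $\ell$ from exactly $D_o-1$ children. No other vertex is at distance $\ell$ from a child of $o$. So $t\sum_{j\sim o}z_j=Z_{\ell+1}+t^2(D_o-1)Z_{\ell-1}$, and
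\[
(Hz)_o=(Z_\ell-Z_{\ell+1})+t^2(D_o-1)(Z_\ell-Z_{\ell-1}).
\]
We have $t^2|D_o-1|\le w_o$ and $\E w_o^2=1+2t^2d_1+t^4(d_1^2+d_1)\le9$. By Cauchy--Schwarz, \eqref{eq:mart} and Lemma~\ref{lem:tail},
\begin{equation}\label{eq:resid}
\E|(Hz)_o|\le4\theta^{-\ell/2}\qquad\text{and}\qquad\E w_o|z_o-\bar z_o|\le3\zeta .
\end{equation}

In the graph $G_1$, applying \eqref{eq:row} first to rows and then to columns gives
\[
\frac1n\sum_i\frac{(H\bar z)_i^2}{w_i}\le\frac{2K}{|t|}\cdot\frac1n\sum_i|(H\bar z)_i|\le\frac{2K}{|t|}\cdot\frac1n\sum_i\Bigl(|(Hz)_i|+\frac{2w_i}{|t|}\,|z_i-\bar z_i|\Bigr).
\]
The summands on the right are local. By Fact~\ref{fact:local} and \eqref{eq:resid}, the right side converges in probability to a limit of at most $8K\theta^{-\ell/2}/|t|+12K\zeta/t^2$. The second term equals $12\theta^2K^{-13}\le27K^{-13}$, so the limit is less than $28K^{-13}$ for large $\ell$.

Fact~\ref{fact:local} also gives, in probability,
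\[
\frac{\ip{x,\bar z}}n\to\E x_o\bar z_o\ge1-\zeta\qquad\text{and}\qquad\frac{\|\bar z\|^2}n\to\E\bar z_o^2\le\kappa .
\]
Inserting these three estimates into the definition of $P$, we find that with high probability
\[
\frac{K^2}n\Bigl(\frac{\ip{x,y^*}^2}n-2(y^*)\T Py^*\Bigr)\ge(1-\zeta)^2-\frac{56}{K^2}-\frac12-o(1)\ge\frac25 .\qedhere
\]
\end{proof}

\end{document}
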